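\documentclass[11pt]{article}
\usepackage{fullpage,times,url}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\tA}{\tilde{A}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Reg}{Reg}

\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\subsecref}[1]{Subsection~\ref{#1}}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
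\newcommand{\corref}[1]{Corollary~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{Optimal Convergence of Stochastic Gradient Descent for PCA\\ with a Random Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic gradient descent (SGD) for streaming principal component
analysis in $\reals^d$, with no eigengap assumption. Given $T$ samples of variance
$\sigma^2$, the best possible error in explained variance is of order
$\sigma\sqrt{\log(d)/T}$, and known guarantees for SGD exceed this by at least a
factor $\sqrt{\log d}$. We prove that SGD attains the optimal rate up to a
numerical constant, if its constant step size and its stopping time are drawn at
random. Only second moments are needed. The result extends to $k$ components,
which answers a question of Gu, Kumar, Tian and Yang for the explained variance
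objective. The proof treats the step size as a complex variable, and also applies
to arbitrary data fixed in advance. There, every deterministic constant step size
is known to suffer linear regret. We show that a random real step size has
expected regret $\Ocal(\sqrt{T\log(d)\log(T)})$, and that a random complex one has
the optimal expected regret $\Ocal(\sqrt{T\log d})$, using $\Ocal(d)$ memory.
\end{abstract}

\section{Introduction}

In streaming principal component analysis (PCA), we observe i.i.d.\ matrices
$\tA_1,\tA_2,\ldots$ with an unknown positive semidefinite mean
$A\in\reals^{d\times d}$, typically $\tA_t=\bx_t\bx_t^\top$ for data points
$\bx_t$. We seek a unit vector $\bw$ with a small value of
\begin{equation}\label{eq:obj}
\err(\bw)=\norm{A}-\bw^\top A\bw .
\end{equation}
If the samples are bounded and have variance $\sigma^2$, the matrix Bernstein
inequality \cite{tropp} shows that the leading eigenvector of the average of $T$
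samples has error $\Ocal(\sigma\sqrt{\log(d)/T})$ for large $T$. Storing that
average takes $d^2$ numbers. Stochastic gradient descent (SGD), or Oja's method
\cite{oja}, stores a single vector and updates it by
\begin{equation}\label{eq:sgd}
\bw_t=\frac{(I+\eta\tA_t)\bw_{t-1}}{\norm{(I+\eta\tA_t)\bw_{t-1}}}.
\end{equation}
We ask whether this saving in memory costs anything in worst-case accuracy.

The first analysis of SGD that needs no eigengap is due to Shamir \cite{shamir}.
For positive semidefinite samples of norm at most $b\norm{A}$, and a starting point
whose squared overlap with a leading eigenvector is at least $1/p$, his main
theorem gives relative error $\Ocal(b\log(T)\sqrt{p/T})$ with probability
$\Omega(1/p)$. A random start has $p$ of order $d$. The polynomial dependence on
$d$ was subsequently removed under an eigengap \cite{jain,huang}, and by Allen-Zhu
and Li \cite{azl-kpca} for rank-one samples without one. In \cite{azl-ftcl}, the
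same authors proved an $\Ocal(\log(d)/\sqrt{T})$ bound for a randomly chosen
iterate with bounded samples of any rank, and pointed out the remaining factor of
$\sqrt{\log d}$. Most recently, Gu, Kumar, Tian and Yang \cite{gu} obtained error
$\sigma/\sqrt T+\norm{A}/T$ for the last iterate, up to polylogarithmic factors,
assuming only a variance bound. They left open the case of $k>1$ components.

These gap-free analyses control a random matrix product through its low moments,
which requires step sizes with $\sigma^2\sum_t\eta_t^2=\Ocal(1)$. Such steps are
too small to reach the optimal rate. To see this, suppose
$\sigma^2\sum_{t\le T}\eta_t^2\le1$, so that $\sum_t\eta_t\le\sqrt T/\sigma$, and
take $\tA_t=A=I+\epsilon\bv\bv^\top$ with $\epsilon=\sigma\log(d)/(4\sqrt T)$. Then
$\inner{\bv,\bw_t}^2\le\sqrt d\,\inner{\bv,\bw_0}^2$ for all $t\le T$, so from a
uniformly random start, every iterate has expected error at least
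$\epsilon(1-d^{-1/2})$. The optimal rate needs $\sigma^2\sum_t\eta_t^2$ of order
$\log d$, and then the product is in general no longer close to its mean.

We analyze SGD in this regime by drawing $\eta$ at random, once, before the run.
Our results are as follows.
\begin{itemize}
\item From a uniformly random start, SGD stopped at a random time has expected
error
\[
\Ocal\left(\sigma\sqrt{\frac{\log d}{T}}+\frac{\norm{A}\log d}{T}\right)
\]
under a variance bound alone (\thmref{thm:main}). After one approximate power
iteration, $d$ can be replaced by a numerical rank (\corref{cor:power}).
\item For bounded samples, $\Ocal(\log(1/\delta))$ parallel copies match the matrix
Bernstein bound, with leading term $\sigma\sqrt{\log(d/\delta)/T}$ at confidence
$1-\delta$ (\thmref{thm:hp}).
\item Block SGD finds $k$ components with an error whose leading term is
$\Ocal(k\sigma\sqrt{\log(2d/k)/T})$, for samples of any rank and with no eigengap
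(\thmref{thm:k}). No algorithm improves on the leading terms of these three
theorems by more than a constant factor (\thmref{thm:lower}).
\item On an arbitrary bounded sequence fixed in advance, SGD with a heavy-tailed
random step size has expected regret $\Ocal(\sqrt{T\log(d)\log(T)})$. A complex
step size removes the $\log T$ (\thmref{thm:adv}). In contrast, Zheng \cite{zheng}
proved that every deterministic constant step size has regret $\Omega(T)$.
\end{itemize}
To our knowledge, all of these upper bounds are new. They do rely on the
randomization. Unlike \cite{shamir,gu}, we prove nothing about the $T$-th iterate
under a prescribed step size, and we do not know whether it attains the optimal
rate on i.i.d.\ data.

Our proofs read the progress of SGD off the growth of the unnormalized iterate, a
device used in \cite{azl-ftcl,garber23}. The new ingredient is the lower bound on
that growth, which comes from a variant of Carleman's formula \cite{levin} applied
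in the step size. Using subharmonicity in a parameter to bound the growth of matrix
products from below goes back to Herman \cite{herman}. Our argument was suggested
by the multivariate Golden--Thompson inequality of Sutter, Berta and Tomamichel
\cite{sbt}, which compares a sum of matrices with products of their complex
exponentials.

\section{Setting}

We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for
the Frobenius norm, and $^*$ for the conjugate transpose. Logarithms are natural,
and $d\ge2$. The eigenvalues of $A$ are $s_1\ge\dots\ge s_d\ge0$, with $s_1>0$.
Unless stated otherwise, $\tA_1,\tA_2,\ldots$ are i.i.d.\ real matrices, not
necessarily symmetric, and the noise $N_t=\tA_t-A$ satisfies
\[
\E[N_t]=0,\qquad \E[N_t^\top N_t]\preceq\sigma^2I
\]
for some $\sigma>0$. In the setting of \cite{shamir}, we have
$0\preceq\tA_t\preceq bs_1I$. Then $\E[\tA_t^2]\preceq bs_1A$, so we may take
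$\sigma=\sqrt b\,s_1$.

Given a scale $h>0$ and a sample budget $T$, the algorithm is:
\begin{itemize}
\item Draw a unit vector $\bw_0$, a step size $\eta$ uniform in $[h,2h]$, and a
time $\tau$ uniform in $\{0,\ldots,T-1\}$, independently of each other and of the
data.
\item Perform the update in \eqref{eq:sgd} for $t=1,\ldots,\tau$.
\item Return $\bw_\tau$.
\end{itemize}
Each $I+\eta\tA_t$ is singular for at most $d$ values of $\eta$, so the iterates
are almost surely well defined.

To handle several initializations together, we call $\bw_0$ a
\emph{$(K,\rho)$-start} if there are a leading unit eigenvector $\bv$ of $A$ and a
fixed vector $\bu$ with $\inner{\bu,\bv}=1$ and $\norm{\bu-\bv}\le\rho$, such that
\begin{equation}\label{eq:start}
\E\log\inner{\by,\bw_0}^2\ \ge\ \log\inner{\by,\bu}^2-K
\qquad\text{for all }\by\in\reals^d .
\end{equation}
There are two basic examples.
\begin{itemize}
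\item A fixed $\bw_0$ with $\inner{\bv,\bw_0}^2\ge1/p$ is a
$(\log p,\sqrt{p-1})$-start, with $\bu=\bw_0/\inner{\bv,\bw_0}$.
\item A uniformly random $\bw_0$ is a $(\log(4d),0)$-start, with $\bu=\bv$. Indeed,
write $\bw_0=\bg/\norm{\bg}$ for a standard Gaussian $\bg$. The left side of
\eqref{eq:start} is $\log\norm{\by}^2+\E\log g_1^2-\E\log\norm{\bg}^2$, where
$\E\log g_1^2=-1.27\ldots>-\log4$ and $\E\log\norm{\bg}^2\le\log d$.
\end{itemize}

\section{Convergence at the Optimal Rate}

The main theorem bounds the expected error for any start and any scale.

\begin{theorem}\label{thm:main}
Suppose that $\bw_0$ is a $(K,\rho)$-start with $K>0$. Then for every $h>0$ and
$T\ge1$,
\begin{equation}\label{eq:main}
\E[\err(\bw_\tau)]\ \le\ (1+hs_1)\left(\frac{8K}{hT}+108h\sigma^2
+\frac{29\rho\sigma}{\sqrt T}\right).
\end{equation}
In particular, for $h=\frac{1}{4\sigma}\sqrt{K/T}$,
\[
\E[\err(\bw_\tau)]\ \le\ \frac{\sqrt K+\rho}{\sqrt T}
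\left(60\sigma+15s_1\sqrt{\frac KT}\right).
\]
\end{theorem}

The proof is in \subsecref{subsec:main}. By Markov's inequality, ten times the
bound holds with probability at least $9/10$. Similarly, for each distribution, at
least nine tenths of the pairs $(\eta,\tau)$ achieve ten times the bound in
expectation when used as deterministic parameters.

Under the hypotheses of the main theorem of \cite{shamir}, we obtain relative error
$\Ocal(\sqrt{bp/T})$ with probability $9/10$, in place of
$\Ocal(b\log(T)\sqrt{p/T})$ with probability $\Omega(1/p)$. The gain is much larger
for a random start, where $\rho=0$:

\begin{corollary}\label{cor:uniform}
If $\bw_0$ is uniform on the sphere and $h=\frac1{4\sigma}\sqrt{\log(4d)/T}$, then
\[
\E[\err(\bw_\tau)]\ \le\ 60\,\sigma\sqrt{\frac{\log(4d)}{T}}
+15\,\frac{s_1\log(4d)}{T}.
\]
If $0\preceq\tA_t\preceq bs_1I$ and we take $\sigma=\sqrt b\,s_1$, the expected
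relative error $\E[\err(\bw_\tau)]/s_1$ is at most $75\sqrt{b\log(4d)/T}$.
\end{corollary}

The last statement uses the trivial bound $\err\le s_1$ when $T<\log(4d)$.

The dimension can be removed altogether by starting from an approximate power
iteration, as proposed in \cite{shamir}. Let $\hat A$ be the average of $T$
additional samples, let $\bg$ be standard Gaussian, and set
$\bw_0=\hat A\bg/\norm{\hat A\bg}$ (any unit vector if $\hat A\bg=0$). This takes
one pass and $\Ocal(d)$ memory. Let $n_A=\norm{A}_F^2/s_1^2$ be the numerical rank
of $A$.

\begin{corollary}\label{cor:power}
Let $n\ge n_A+\E\norm{N_1}_F^2/(Ts_1^2)$. With the start above and
$h=\frac1{4\sigma}\sqrt{\log(17n)/T}$,
\[
\E[\err(\bw_\tau)]\ \le\ c\left(\sigma\sqrt{\frac{\log(2n)}{T}}
+\frac{s_1\log(2n)}{T}\right)
\]
for a numerical constant $c$.
\end{corollary}

The proof is in \subsecref{subsec:power}. For PCA with $\norm{\bx_t}^2\le bs_1$ and
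$T\ge b^2$, we can take $n=n_A+1$, and the relative error is
$\Ocal(\sqrt{b\log(2n_A)/T})$.

We next consider high confidence. Independent runs on disjoint parts of the stream
would give the product $\log(d)\log(1/\delta)$ under the square root. Runs that
share the data give the sum instead.

\begin{theorem}\label{thm:hp}
Suppose also that $0\preceq\tA_t\preceq MI$. For $\delta\in(0,1)$, let
$L=\log(4d/\delta)$ and $h=\min\{\frac1\sigma\sqrt{L/T},\frac1{6M}\}$. Run
$m=\lceil\log_2(4/\delta)\rceil$ copies of the algorithm on the same samples
$\tA_1,\ldots,\tA_T$, with independent triples $(\bw_0,\eta,\tau)$ and uniform
$\bw_0$. Among their outputs, let $\bw$ maximize
$\sum_{t=T+1}^{2T}\bw^\top\tA_t\bw$. Then with probability at least $1-\delta$,
\[
\err(\bw)\ \le\ c\left(\sigma\sqrt{\frac LT}+\frac{ML}{T}\right)
\]
for a numerical constant $c$.
\end{theorem}

The proof is in \subsecref{subsec:hp}. This is the bound that the matrix Bernstein
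inequality gives for the exact empirical eigenvector, obtained here in one pass
with $\Ocal(md)$ memory.

\section{Convergence for Several Components}

For a $d\times k$ matrix $W$ with orthonormal columns, let
\[
\err_k(W)=\sum_{j=1}^ks_j-\tr(W^\top AW).
\]
Block SGD starts from a uniformly random such matrix $W_0$, and takes $W_t$ to be
an orthonormal basis for the columns of $(I+\eta\tA_t)W_{t-1}$. We draw $\eta$ and
$\tau$ as before. Let $\sigma_k^2>0$ bound the sum of the $k$ largest eigenvalues of
$\E[N_t^\top N_t]$. The choice $\sigma_k^2=k\sigma^2$ is always valid, and for PCA
with $\norm{\bx_t}\le1$ we can take $\sigma_k=1$.

\begin{theorem}\label{thm:k}
Let $K=k\log(11d/k)$ and $h=\min\{\frac1{4\sigma_k}\sqrt{K/T},\frac1{8s_1}\}$. Then
\[
\E[\err_k(W_\tau)]\ \le\ 60\,\sigma_k\sqrt{\frac KT}+64\,\frac{s_1K}{T}.
\]
\end{theorem}

The proof is in \subsecref{subsec:k}. Earlier near-optimal results for $k>1$ need
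rank-one samples \cite{azl-kpca} or an eigengap \cite{huang}, and \cite{gu} asks for
a guarantee with neither. \thmref{thm:k} provides one for explained variance. We do
not address the correlation objective, which is also studied in \cite{gu}.

A standard testing argument, given in \subsecref{subsec:lower}, provides the
matching lower bound.

\begin{theorem}\label{thm:lower}
Let $m=\lfloor d/k\rfloor\ge2$, $\sigma\in(0,1]$, $\delta\in(0,1/4]$ and
$T\ge\log(m/\delta)$. For any algorithm that computes $W$ from $T$ samples, there is
a distribution with $0\preceq\tA_t\preceq2I$ and $\E[N_t^2]\preceq\sigma^2I$ under
which, with probability greater than $\delta$,
\[
\err_k(W)\ \ge\ \frac{k\sigma}{6}\sqrt{\frac{\log(m/\delta)}{T}}.
\]
\end{theorem}

Thus \corref{cor:uniform}, \thmref{thm:hp} and \thmref{thm:k} are minimax optimal up
to constants on this class, once $T$ is large enough for their first terms to
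dominate. For this, $T\ge\sigma^{-2}\log(d/\delta)$ suffices, where $\delta=1/4$
for the bounds in expectation.

\section{Regret Without a Stochastic Assumption}

Now let $\tA_1,\ldots,\tA_T$ be arbitrary symmetric matrices with
$0\preceq\tA_t\preceq I$, fixed before the algorithm makes its random choices. The
regret of the iterates in \eqref{eq:sgd} is
\[
\Reg_T=\Big\|\sum_{t=1}^T\tA_t\Big\|-\sum_{t=1}^T\bw_{t-1}^*\tA_t\bw_{t-1}.
\]
The optimal order of regret is $\sqrt{T\log d}$, attained by matrix multiplicative
weights (see \cite{nie,azl-ftcl}). Faster methods are known
\cite{ghm,azl-ftcl,carmon}, but they keep the cumulative sum of the matrices and
multiply by it many times per round. Garber \cite{garber19} asked how SGD behaves in
this setting, and later conjectured that its regret can be linear
\cite{garber23}. Zheng \cite{zheng} proved this for every constant step size,
already for $d=2$ and a uniformly random start. His sequence depends on the step
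size, and the next theorem shows that it has to.

We also allow a complex step size. This still yields a legal real strategy: if
$\bw=\mathbf a+i\mathbf b$, play $\mathbf a/\norm{\mathbf a}$ with probability
$\norm{\mathbf a}^2$ and $\mathbf b/\norm{\mathbf b}$ otherwise. The expected gain
is $\bw^*\tA_t\bw$.

\begin{theorem}\label{thm:adv}
Let $\bw_0$ be uniform on the unit sphere of $\reals^d$, let $K=\log(4d)$, and draw
$\eta$ once, independently of $\bw_0$.
\begin{itemize}
\item[(a)] If $\eta=h/\cos\theta$, where $h=\sqrt{K/(T\log(eT))}$ and $\theta$ is
uniform in $(0,\pi/2)$, then
\[
\E[\Reg_T]\le2\sqrt{T\log(4d)\log(eT)}.
\]
\item[(b)] If $\eta=he^{i\theta}$, where $h=\sqrt{K/T}$ and $\theta$ has density
$\frac4\pi\cos^2\theta$ on $(0,\pi/2)$, then
\[
\E[\Reg_T]\le\tfrac32\sqrt{T\log(4d)}.
\]
\end{itemize}
\end{theorem}

The proof is in \subsecref{subsec:adv}. Both algorithms store one vector and
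multiply it once by each $\tA_t$. The guarantees hold in expectation, and make no
claim about an adversary who observes the iterates.

\section{Proofs}

Throughout, for a complex number $z$, we write
\[
B_t(z)=(I+z\tA_t)\cdots(I+z\tA_1),
\]
so that $\bw_t$ is the normalization of $B_t(\eta)\bw_0$.

\subsection{Proof of \thmref{thm:main}}\label{subsec:main}

With $\bu,\bv$ as in \eqref{eq:start}, define the random rational function
\begin{equation}\label{eq:f}
f(z)=\frac{\bv^\top B_T(z)\bu}{(1+zs_1)^T}.
\end{equation}
It satisfies $f(0)=1$ and $f'(0)=\sum_t\bv^\top N_t\bu$, so $\E[f'(0)]=0$.

The proof has three parts. First, a deterministic inequality shows that an integral
of $\log|f|$ along a certain path is at least a multiple of $f'(0)$. The path lies
in the closed right half-plane and contains the interval of step sizes. Second, a
second moment calculation shows that $\E\log|f|$ is not large anywhere on the path.
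Together, these imply that it cannot be very negative on much of the interval.
Third, a large error of SGD with step size $\eta$ would force $\log|f(\eta)|$ to be
very negative. No concentration of $B_T$ is needed at any point.

We use one classical fact, the Poisson inequality \cite[Ch.~II]{garnett}. If $g$ is
bounded and continuous on $\{\re\omega\ge0\}$ and holomorphic in the interior, then
for all $x>0$,
\begin{equation}\label{eq:poisson}
\log|g(x)|\le\frac1\pi\int_{-\infty}^\infty\frac{x}{x^2+r^2}\log|g(ir)|\,dr .
\end{equation}

\begin{lemma}\label{lem:half}
Let $g$ be as above, and suppose that $g(\omega)=1+D/\omega+\Ocal(|\omega|^{-2})$ as
$|\omega|\to\infty$, with $D$ real. Then $\log|g(ir)|$ is integrable over
$r\in\reals$, and $\pi D\le\int_{-\infty}^\infty\log|g(ir)|\,dr$.
\end{lemma}
\begin{proof}
Since $D$ is real, $|g(ir)|^2=1+\Ocal(r^{-2})$, so the positive part of
$\log|g(ir)|$ is integrable. Multiply \eqref{eq:poisson} by $\pi x$ and let
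$x\to\infty$. The left side tends to $\pi D$. On the right, the kernel
$x^2/(x^2+r^2)$ increases to $1$, and monotone convergence applies to the positive
and negative parts separately.
\end{proof}

For $\kappa\ge0$, let $\kappa'=\sqrt{\kappa^2+4}$, and define a path $z(r)$,
$r\ge0$, by
\[
z(r)=\begin{cases}
x, &\text{where } x\in(0,1] \text{ and } r^2=\kappa^2-(1/x-x)^2,
 \quad\text{if } r\le\kappa,\\
e^{i\theta}, &\text{where } \theta\in[0,\pi/2] \text{ and } r^2=\kappa^2+4\sin^2\theta,
 \quad\text{if } \kappa\le r\le\kappa',\\
iy, &\text{where } y\in(0,1] \text{ and } r^2=\kappa^2+(1/y+y)^2,
 \quad\text{if } r\ge\kappa'.
\end{cases}
\]
It runs along the real axis to $1$, along the unit circle to $i$, and down the
imaginary axis towards $0$. On the last piece,
\begin{equation}\label{eq:imag}
\left|\frac{dr}{dy}\right|=\frac{1/y+y}{r}\,(y^{-2}-1)\le y^{-2}-1,
\qquad\text{and hence}\qquad \int_{\kappa'}^\infty|z(r)|^2dr\le\frac23 .
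\end{equation}
For $\kappa=0$, the next lemma is the inequality given by Carleman's formula for a
half-disc. Taking $\kappa>0$ cuts a slit into the half-disc, and this is what brings
real step sizes into play.

\begin{lemma}\label{lem:path}
Let $F$ be a rational function with real coefficients and no poles in
$\{\re z\ge0\}$, such that $F(0)=1$. Then for all $R>0$ and $\kappa\ge0$,
\[
\pi RF'(0)\ \le\ \int_0^\infty\log|F(Rz(r))|^2\,dr,
\]
and the integral converges absolutely.
\end{lemma}
\begin{proof}
For $\re\omega>0$, let $\alpha=\sqrt{\omega^2+\kappa^2}$ and
$\beta=\sqrt{\omega^2+\kappa^2+4}$ be the principal square roots. They are
holomorphic, and extend continuously to $\re\omega\ge0$. Set
\[
\phi(\omega)=\frac{\beta-\alpha}{2}=\frac{2}{\alpha+\beta}.
\]
The numbers $\alpha,\beta$ lie together in the closed first quadrant or together in
the closed fourth quadrant. Therefore $\re\phi\ge0$ and
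$|\phi|^2=|\beta-\alpha|/|\beta+\alpha|\le1$. Also,
$\phi(\omega)=1/\omega+\Ocal(|\omega|^{-3})$ at infinity. So \lemref{lem:half}
applies to $g(\omega)=F(R\phi(\omega))$, with $D=RF'(0)$.

At $\omega=-ir$, in the three ranges of $r$, the pair $(\alpha,\beta)$ equals
\[
(1/x-x,\ 1/x+x),\qquad(-2i\sin\theta,\ 2\cos\theta),\qquad
\big(-i(1/y+y),\ -i(1/y-y)\big)
\]
respectively. Thus $\phi(-ir)=z(r)$ and $\phi(ir)=\overline{z(r)}$. Since
$|F(\bar z)|=|F(z)|$, the two halves of the imaginary axis contribute equally, and
the lemma follows.
\end{proof}

We now bound $f$ from above, first at complex points.

\begin{lemma}\label{lem:complex}
If $\re z\ge0$, then
$\E|f(z)|^2\le e^{T\sigma^2|z|^2}\left(1+\rho^2T\sigma^2|z|^2\right)$.
\end{lemma}
\begin{proof}
Let $a=\sigma^2|z|^2$ and $\bq_t=B_t(z)\bu/(1+zs_1)^t$. Since $\re z\ge0$, the
function $s\mapsto|1+zs|$ is nondecreasing on $[0,\infty)$. Hence
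$\norm{I+zA}=|1+zs_1|\ge1$. As $N_t$ has mean zero and is independent of
$\bq_{t-1}$, we get $\E\norm{\bq_t}^2\le(1+a)\E\norm{\bq_{t-1}}^2$, and so
$\E\norm{\bq_t}^2\le(1+\rho^2)(1+a)^t$. Next,
\[
\bv^\top\bq_t=\bv^\top\bq_{t-1}+\frac{z}{1+zs_1}\bv^\top N_t\bq_{t-1},
\]
so $\bv^\top\bq_t$ is a martingale that starts at $1$ and ends at $f(z)$. Its
increments are orthogonal, which gives
\[
\E|f(z)|^2\le1+(1+\rho^2)\sum_{t=1}^Ta(1+a)^{t-1}
\le e^{Ta}+\rho^2(e^{Ta}-1)\le e^{Ta}(1+\rho^2Ta).\qedhere
\]
\end{proof}

At real points, the bound improves in proportion to the error of SGD. Let
\[
\gamma=\frac{h}{1+hs_1},\qquad S(\eta)=\E_{\bw_0}\sum_{t=0}^{T-1}\err(\bw_t),
\]
where the iterates use step size $\eta$. The expectation is over $\bw_0$ only, so
$S(\eta)\in[0,Ts_1]$ is a function of the data. By Fubini's theorem, for almost
every $\eta$ the matrices $I+\eta\tA_t$ are almost surely invertible. We consider
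only such $\eta$.

\begin{lemma}\label{lem:real}
For $\eta\ge h$, we have
$\E\big[f(\eta)^2e^{\gamma S(\eta)}\big]\le e^{K+T\sigma^2\eta^2}$.
\end{lemma}
\begin{proof}
The matrix $C=(I+\eta A)/(1+\eta s_1)$ satisfies $0\preceq C\preceq I$, so
$C^2\preceq C$. For a fixed unit vector $\bw$, it follows that
\[
\frac{\E\norm{(I+\eta\tA_t)\bw}^2}{(1+\eta s_1)^2}\le\bw^\top C\bw+\sigma^2\eta^2
=1-\frac{\eta\err(\bw)}{1+\eta s_1}+\sigma^2\eta^2
\le e^{-\gamma\err(\bw)+\sigma^2\eta^2}.
\]
We have $\norm{B_T(\eta)\bw_0}=\prod_t\norm{(I+\eta\tA_t)\bw_{t-1}}$. Conditioning
on one sample at a time, we conclude that
\[
Z=\frac{\norm{B_T(\eta)\bw_0}^2}{(1+\eta s_1)^{2T}}
\exp\Big(\gamma\sum_{t=0}^{T-1}\err(\bw_t)\Big)
\qquad\text{satisfies}\qquad \E[Z]\le e^{T\sigma^2\eta^2}.
\]
Now fix the data, and let $\by=B_T(\eta)^\top\bv$. Then
$\norm{B_T(\eta)\bw_0}^2\ge\inner{\by,\bw_0}^2$, so Jensen's inequality and
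\eqref{eq:start} give
\[
\log\E_{\bw_0}Z\ \ge\ \E_{\bw_0}\log Z\ \ge\ \log f(\eta)^2-K+\gamma S(\eta).
\]
Exponentiating and averaging over the data proves the lemma.
\end{proof}

To combine the lemmas, take $R=3h$ and $\kappa=8/3$, so that $\kappa'=10/3$. The real
part of the path $z(r)$ is then $[1/3,1]$, and that of $Rz(r)$ is $[h,3h]$. For
$x\in(1/3,2/3]$,
\[
\frac{dr}{dx}=\frac{(1/x-x)(1+x^{-2})}{r}\ \ge\ \frac{(5/6)(13/4)}{8/3}\ >\ 1 .
\]
Let $\Ecal$ be the conditional expectation of $\err(\bw_\tau)$ given the data. Since
$S\ge0$,
\begin{equation}\label{eq:density}
\int_0^\kappa S(Rz(r))\,dr\ \ge\ \int_{1/3}^{2/3}S(3hx)\,dx=\frac T3\,\Ecal .
\end{equation}
Define
\[
X(r)=\begin{cases}\log|f(Rz(r))|^2+\gamma S(Rz(r)), & r<\kappa,\\
\log|f(Rz(r))|^2, & r\ge\kappa.\end{cases}
\]
By \lemref{lem:path} and \eqref{eq:density}, for every realization of the data,
\begin{equation}\label{eq:pathwise}
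\frac{\gamma T}{3}\,\Ecal\ \le\ -\pi Rf'(0)+\int_0^\infty X(r)\,dr .
\end{equation}

We will take expectations inside the integral, which is valid if the positive part
$X^+$ is jointly integrable. For $r\le\kappa'$, the quantity
$\E X^+(r)\le\E e^{X(r)}$ is bounded, by Lemmas \ref{lem:complex} and
\ref{lem:real}. For $r>\kappa'$, we have
$|f(iRy)|^2\le|\bv^\top B_T(iRy)\bu|^2$. The right side is a polynomial in $y^2$
with constant term $1$. Its coefficients are integrable, because the samples are
independent and square integrable. Hence $X^+(r)\le Qy^2$ for an integrable random
variable $Q$, and \eqref{eq:imag} gives joint integrability.

Let $a=\rho R\sigma\sqrt T$. By Jensen's inequality and Lemmas \ref{lem:complex} and
\ref{lem:real},
\[
\E X(r)\le T\sigma^2R^2|z(r)|^2+
\begin{cases}K,&r<\kappa,\\ \log(1+a^2|z(r)|^2),&r\ge\kappa.\end{cases}
\]
By \eqref{eq:imag}, we have $\int_0^\infty|z(r)|^2dr\le\frac{10}3+\frac23=4$, and
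\[
\int_\kappa^\infty\log(1+a^2|z(r)|^2)\,dr
\le\frac23\log(1+a^2)+\int_0^1\frac{\log(1+a^2y^2)}{y^2}dy
\le\int_0^\infty\frac{\log(1+a^2y^2)}{y^2}dy=\pi a .
\]
Since $\E f'(0)=0$, taking expectations in \eqref{eq:pathwise} yields
\[
\frac{\gamma T}{3}\,\E[\err(\bw_\tau)]\le\frac83K+36T\sigma^2h^2
+3\pi\rho h\sigma\sqrt T .
\]
This implies \eqref{eq:main}, as $9\pi<29$. The second bound of the theorem follows
by substituting the value of $h$.\qed

\subsection{Proof of \corref{cor:power}}\label{subsec:power}

Let $\bv$ be a leading unit eigenvector of $A$, and let $G$ be the event
$\norm{(\hat A-A)\bv}\le s_1/2$. Since $\E\norm{(\hat A-A)\bv}\le\sigma/\sqrt T$,
the complement of $G$ has probability at most $2\sigma/(s_1\sqrt T)$. It therefore
contributes at most $2\sigma/\sqrt T$ to the expected error.

Fix $\hat A$ for which $G$ holds. Then $a=\bv^\top\hat A\bv\ge s_1/2$, and
$\bu=\hat A\bv/a$ satisfies $\inner{\bu,\bv}=1$ and $\norm{\bu-\bv}\le1$. For any
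$\by$, we have $\norm{\hat A^\top\by}\ge a|\inner{\by,\bu}|$, so
\[
\E_\bg\log\inner{\by,\bw_0}^2
\ge\log\norm{\hat A^\top\by}^2-\log4-\log\norm{\hat A}_F^2
\ge\log\inner{\by,\bu}^2-\hat K,
\]
where $\hat K=\log(1+16\norm{\hat A}_F^2/s_1^2)$. Thus $\bw_0$ is conditionally a
$(\hat K,1)$-start. Since
$\E\norm{\hat A}_F^2=\norm{A}_F^2+\E\norm{N_1}_F^2/T\le ns_1^2$ and $n\ge1$, we have
$\E\hat K\le\log(17n)$. The bound in \eqref{eq:main} is affine in $K$, so averaging
it over $\hat A$ proves the corollary.\qed

\subsection{Proof of \thmref{thm:hp}}\label{subsec:hp}

We keep the notation of \subsecref{subsec:main}, with $\bu=\bv$, $\rho=0$ and
$K=\log(4d)$. Note that $RM\le1/2$ and $\gamma\ge6h/7$. The plan is to bound an
exponential moment of the right side of \eqref{eq:pathwise}. This needs a stronger
estimate near the origin.

\begin{lemma}\label{lem:mgf}
For $y\in(0,1]$, we have
$\E\exp\left(y^{-2}\log|f(iRy)|^2\right)\le e^{2T\sigma^2R^2}$.
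\end{lemma}
\begin{proof}
Let $\bq_t$ be the normalization of $B_t(iRy)\bv$, and let
$Y_t=\norm{\tA_t\bq_{t-1}}^2-\norm{A\bq_{t-1}}^2$. Since $\tA_t$ is symmetric,
\[
|f(iRy)|^2\le\prod_{t=1}^T\frac{1+R^2y^2\norm{\tA_t\bq_{t-1}}^2}{1+R^2y^2s_1^2}
\le\exp\Big(y^2\lambda\sum_{t=1}^TY_t\Big),
\qquad\text{where }\lambda=\frac{R^2}{1+R^2y^2s_1^2}\le R^2 .
\]
We have $|Y_t|\le M^2$ and $|Y_t|\le2M\norm{N_t\bq_{t-1}}$. Given the past, $Y_t$ has
mean $\E\norm{N_t\bq_{t-1}}^2\le\sigma^2$ and second moment at most $4M^2\sigma^2$.
Using $e^x\le1+x+x^2$ for $|x|\le1$, the conditional mean of $e^{\lambda Y_t}$ is at
most $1+\sigma^2R^2+4M^2\sigma^2R^4\le e^{2\sigma^2R^2}$. Iterating over $t$ proves
the lemma.
\end{proof}

Let $U$ be the right side of \eqref{eq:pathwise}, minus $\kappa K$. Then $U$ is a
weighted combination of the following random variables:
\begin{itemize}
\item $-Rf'(0)=-R\sum_t\bv^\top N_t\bv$, with weight $\pi$;
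\item $X(r)-K$ for $r<\kappa$, and $X(r)$ for $\kappa\le r\le\kappa'$, with weight
$dr$;
\item $X(r)/|z(r)|^2$ for $r>\kappa'$, with weight $|z(r)|^2dr$.
\end{itemize}
The total weight $\mu$ is at most $\pi+4<8$. Each listed variable $\xi$ satisfies
$\E e^\xi\le e^{2T\sigma^2R^2}$. For the first one, this follows from
$|R\bv^\top N_t\bv|\le1/2$ and $e^x\le1+x+x^2$. For the others, it follows from
Lemmas \ref{lem:complex}, \ref{lem:real} and \ref{lem:mgf}. By Jensen's inequality,
$\E e^{U/\mu}\le e^{2T\sigma^2R^2}$. So with probability at least $1-\delta/4$ over
the data, $U\le8(2T\sigma^2R^2+\log(4/\delta))$. On this event,
\eqref{eq:pathwise} gives
\[
\Ecal\le c_1\left(\frac{L}{hT}+h\sigma^2\right)\le c_2\,\epsilon,
\qquad\text{where }\epsilon=\sigma\sqrt{\frac LT}+\frac{ML}T
\]
and $c_1,c_2$ are numerical constants.

Given such data, the $m$ outputs are independent, and each has error at most
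$2c_2\epsilon$ with probability at least $1/2$. Hence one of them does, except with
probability $2^{-m}\le\delta/4$. Finally, for a fixed unit vector $\bw$, the
variable $\bw^\top\tA_t\bw$ lies in $[0,M]$ and has variance at most $\sigma^2$.
Since $\log(4m/\delta)\le2L$, the scalar Bernstein inequality and a union bound show
that with probability at least $1-\delta/2$, all $m$ validation averages are within
$\Ocal(\epsilon)$ of their means. The selected vector then has error
$\Ocal(\epsilon)$.\qed

\subsection{Proof of \thmref{thm:k}}\label{subsec:k}

We repeat the argument of \subsecref{subsec:main}, with volumes in place of lengths.
For a complex $d\times k$ matrix $Y$, let $\vol(Y)=\det(Y^*Y)^{1/2}$. Let the columns
of $V$ be orthonormal eigenvectors of $A$ for $s_1,\ldots,s_k$. By the Cauchy--Binet
formula, $|\det(V^\top Y)|\le\vol(Y)$. Define
\[
q(z)=\prod_{j=1}^k(1+zs_j),\qquad f(z)=\frac{\det(V^\top B_T(z)V)}{q(z)^T}.
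\]
Then $f(0)=1$, and $f'(0)=\sum_t\tr(V^\top N_tV)$ has mean zero. We use the same path
$Rz(r)$, with $R=3h$ and $\kappa=8/3$. We ignore the null set of $r$ for which
$I+Rz(r)\tA_t$ is singular with positive probability.

\begin{lemma}\label{lem:vol}
Let $W$ be a fixed complex $d\times k$ matrix with $W^*W=I$. If $\re z\ge0$, then
\[
\E\log\frac{\vol((I+z\tA_t)W)^2}{|q(z)|^2}\le\sigma_k^2|z|^2 .
\]
If $W$ is real and $z\in[h,3h]$, the bound improves to $\sigma_k^2z^2-h\err_k(W)$.
\end{lemma}
\begin{proof}
Let $D=(I+zA)^*(I+zA)\succeq I$. Its eigenvalues, in decreasing order, are
$D_j=|1+zs_j|^2$. By concavity of $\log\det$, and since $W^*DW\succeq I$,
\[
\E\log\vol((I+z\tA_t)W)^2\le\log\det\big(W^*DW+|z|^2W^*\E[N_t^\top N_t]W\big)
\le\log\det(W^*DW)+\sigma_k^2|z|^2 .
\]
Let $\mu_1\ge\dots\ge\mu_k$ be the eigenvalues of $W^*DW$. By interlacing,
$\mu_j\le D_j$, so
\[
\log\frac{\det(W^*DW)}{|q(z)|^2}=\sum_{j=1}^k\log\frac{\mu_j}{D_j}
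\le-\frac1{D_1}\sum_{j=1}^k(D_j-\mu_j)\le0 .
\]
This proves the first claim. For $z\in[h,3h]$, we have $D_1\le(11/8)^2<2$, and
\[
\sum_{j=1}^k(D_j-\mu_j)=2z\err_k(W)+z^2\Big(\sum_{j=1}^ks_j^2-\tr(W^\top A^2W)\Big)
\ge2h\err_k(W),
\]
which proves the second.
\end{proof}

Next we need the analogue of \eqref{eq:start}. Write $W_0=G(G^\top G)^{-1/2}$ for a
standard Gaussian $d\times k$ matrix $G$. By concavity,
$\E\log\det(G^\top G)\le k\log d$. For a real $Y$ of full rank,
$\det(Y^\top G)^2/\vol(Y)^2$ is the squared determinant of a $k\times k$ Gaussian
matrix. It is therefore distributed as a product of independent variables
$\chi^2_1,\ldots,\chi^2_k$. Concavity of the logarithm gives
$\E\log(\chi_j^2/j)\ge\E\log\chi_1^2\ge-\log4$. Using $k!\ge(k/e)^k$ and $4e<11$, we
obtain, for every real $Y$,
\begin{equation}\label{eq:startk}
\E\log\det(Y^\top W_0)^2\ \ge\ \log\vol(Y)^2-K\ \ge\ \log\det(Y^\top V)^2-K .
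\end{equation}

Volumes multiply along the block iteration with step $z$, that is,
$\vol(B_T(z)W_0)=\prod_t\vol((I+z\tA_t)W_{t-1})$. Applying \lemref{lem:vol} along the
iteration started from $V$ gives
\[
\E\log|f(z)|^2\le T\sigma_k^2|z|^2
\]
on the whole path. Applying it along the iteration started from the random $W_0$,
and using \eqref{eq:startk} with $Y=B_T(\eta)^\top V$, gives
\[
\E\log f(\eta)^2\le K+T\sigma_k^2\eta^2-h\,\E\sum_{t=0}^{T-1}\err_k(W_t)
\qquad\text{for }\eta\in[h,3h].
\]

We now take expectations in \lemref{lem:path}. To justify this, note that by the
AM--GM inequality, $\log|f(z)|^2\le\norm{V^\top B_T(z)V}_F^2-k$ on the path. The
right side has bounded expected absolute value there. For $z=iRy$, it is a
polynomial in $y^2$ with integrable coefficients and no constant term. So the
positive part of $\log|f|^2$ is jointly integrable, as before. Using the calculation
in \eqref{eq:density} and $\int_0^\infty|z(r)|^2dr\le4$, we get
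\[
0\le\frac83K+36T\sigma_k^2h^2-\frac{hT}{3}\,\E[\err_k(W_\tau)].
\]
Hence $\E[\err_k(W_\tau)]\le8K/(hT)+108h\sigma_k^2$. The theorem follows from
$h\le\frac1{4\sigma_k}\sqrt{K/T}$ and $1/h\le4\sigma_k\sqrt{T/K}+8s_1$.\qed

\subsection{Proof of \thmref{thm:lower}}\label{subsec:lower}

Let $\Pi_1,\ldots,\Pi_m$ project onto disjoint sets of $k$ coordinates, and let
$\epsilon=\frac13\sqrt{\log(m/\delta)/T}\le\frac13$. In instance $j$, a sample is
$I+\sigma\sum_l\xi_l\Pi_l$, where the $\xi_l$ are independent signs with
$\E\xi_j=\epsilon$ and $\E\xi_l=0$ for $l\ne j$. This satisfies the assumptions,
and
\[
\err_k(W)=\sigma\epsilon\big(k-\tr(W^\top\Pi_jW)\big).
\]
Let $P_j$ be the joint law of the samples and the algorithm's randomness in instance
$j$. The events $E_j=\{\tr(W^\top\Pi_jW)>k/2\}$ are disjoint, and it suffices to find
$j$ with $P_j(E_j)<1-\delta$.

Suppose there is none. Then $P_1(E_j)\le\delta/(m-1)\le2\delta/m$ for some $j\ne1$.
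The second moment of $dP_j/dP_1$ under $P_1$ is
\[
\left(\frac{1+\epsilon^2}{1-\epsilon^2}\right)^T\le e^{3T\epsilon^2}=(m/\delta)^{1/3}.
\]
By Cauchy--Schwarz, $\frac9{16}\le P_j(E_j)^2\le2(\delta/m)^{2/3}\le\frac12$, a
contradiction.\qed

\subsection{Proof of \thmref{thm:adv}}\label{subsec:adv}

Let $\bv$ be a leading unit eigenvector of $\sum_t\tA_t$, with eigenvalue $\Lambda$.
This time we use the real polynomial
\[
f(z)=\bv^\top B_T(z)\bv,\qquad\text{which has } f(0)=1\text{ and } f'(0)=\Lambda .
\]
For $\re z\ge0$, let $G(z)=\E_{\bw_0}\sum_t\bw_{t-1}^*\tA_t\bw_{t-1}$ be the expected
gain with step size $z$. Thus $\E[\Reg_T]=\Lambda-\E G(\eta)$. For any complex unit
vector $\bw$,
\[
\norm{(I+z\tA_t)\bw}^2\le1+|z|^2+2\re(z)\,\bw^*\tA_t\bw
\le(1+|z|^2)\exp\big(2\re(z)\,\bw^*\tA_t\bw\big).
\]
Also, \eqref{eq:start} gives $\E\log\norm{B_T(z)\bw_0}^2\ge\log|f(z)|^2-K$. To see
this for complex $z$, choose $\zeta$ with $|\zeta|=1$ and $\zeta f(z)=|f(z)|$, and
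take $\by=\re(\zeta B_T(z)^\top\bv)$. Combining the two facts,
\begin{equation}\label{eq:adv}
\log|f(z)|^2\le2\re(z)G(z)+T\log(1+|z|^2)+K\cdot\mathbf 1\{\re z>0\}.
\end{equation}
The term $K$ is not needed when $\re z=0$, because then
$|f(z)|^2\le\norm{B_T(z)}^2\le(1+|z|^2)^T$.

We first prove part (b). Apply \lemref{lem:path} with $\kappa=0$ and $R=h$. On the
arc, $r=2\sin\theta$, and $\int_0^\infty|z(r)|^2dr\le8/3$ by \eqref{eq:imag}. So
\eqref{eq:adv} gives
\[
\pi h\Lambda\le4h\int_0^{\pi/2}G(he^{i\theta})\cos^2\theta\,d\theta+2K+\frac83Th^2
=\pi h\,\E G(\eta)+\frac{14}{3}K .
\]
Therefore $\E[\Reg_T]\le\frac{14}{3\pi}\sqrt{KT}\le\frac32\sqrt{KT}$.

For part (a), we need a path that stays on the two axes. Since $f$ has degree at
most $T$, the function
\[
g(\omega)=f\left(\frac{h}{\sqrt{\omega^2+1}}\right)
\left(\frac{\sqrt{\omega^2+1}}{\omega+1}\right)^T
\]
extends to a bounded continuous function on $\re\omega\ge0$. It satisfies the
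conditions of \lemref{lem:half} with $D=h\Lambda-T$. The second factor contributes
$T\int_0^\infty\log\frac{|1-r^2|}{1+r^2}\,dr=-\pi T$ to the integral in that lemma,
because $\int_0^\infty\log|1-r^{-2}|\,dr=0$ and
$\int_0^\infty\log(1+r^{-2})\,dr=\pi$. The terms $-\pi T$ cancel, leaving
\[
\pi h\Lambda\le\int_0^1\log\left|f\Big(\frac{h}{\sqrt{1-r^2}}\Big)\right|^2dr
+\int_1^\infty\log\left|f\Big(\frac{ih}{\sqrt{r^2-1}}\Big)\right|^2dr .
\]
We insert \eqref{eq:adv}, and substitute $r=\sin\theta$ in the term containing $G$.
This gives
\[
\pi h\Lambda\le\pi h\,\E G(\eta)+K
+T\int_0^\infty\log\left(1+\frac{h^2}{|1-r^2|}\right)dr .
\]
In the last integral, the range $r\ge2$ contributes at most $h^2$. Since
$|1-r^2|\ge|1-r|$, the range $r\le2$ contributes at most
\[
2\int_0^1\log(1+h^2/x)\,dx=2\log(1+h^2)+2h^2\log(1+h^{-2}).
\]
Our choice of $h$ satisfies $h^{-2}\le T^2$, so the integral is at most
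$h^2(3+2\log(2T^2))\le5h^2\log(eT)$. We conclude that
\[
\E[\Reg_T]\le\frac{K+5Th^2\log(eT)}{\pi h}=\frac6\pi\sqrt{KT\log(eT)}
\le2\sqrt{KT\log(eT)},
\]
as claimed.\qed

\begin{thebibliography}{99}

\bibitem{azl-kpca} Z.~Allen-Zhu and Y.~Li. First efficient convergence for streaming
$k$-PCA: a global, gap-free, and near-optimal rate. In \emph{FOCS}, 2017.

\bibitem{azl-ftcl} Z.~Allen-Zhu and Y.~Li. Follow the compressed leader: faster
online learning of eigenvectors and faster MMWU. In \emph{ICML}, 2017.

\bibitem{carmon} Y.~Carmon, J.~Duchi, A.~Sidford, and K.~Tian. A rank-1 sketch for
matrix multiplicative weights. In \emph{COLT}, 2019.

\bibitem{garber19} D.~Garber. On the regret minimization of nonconvex online
gradient ascent for online PCA. In \emph{COLT}, 2019.

\bibitem{garber23} D.~Garber. From Oja's algorithm to the multiplicative weights
update method with applications. arXiv:2310.15559, 2023.

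\bibitem{ghm} D.~Garber, E.~Hazan, and T.~Ma. Online learning of eigenvectors. In
\emph{ICML}, 2015.

\bibitem{garnett} J.~Garnett. \emph{Bounded Analytic Functions}. Academic Press,
1981.

\bibitem{gu} A.~Gu, S.~Kumar, K.~Tian, and C.~Yang. Gap-free streaming PCA beyond
rank-one updates: near-optimal rates and applications to differential privacy.
arXiv:2609.26508, 2026.

\bibitem{herman} M.~Herman. Une m\'ethode pour minorer les exposants de Lyapounov et
quelques exemples montrant le caract\`ere local d'un th\'eor\`eme d'Arnold et de
Moser sur le tore de dimension 2. \emph{Comment. Math. Helv.}, 58, 1983.

\bibitem{huang} D.~Huang, J.~Niles-Weed, and R.~Ward. Streaming $k$-PCA: efficient
guarantees for Oja's algorithm, beyond rank-one updates. In \emph{COLT}, 2021.

\bibitem{jain} P.~Jain, C.~Jin, S.~Kakade, P.~Netrapalli, and A.~Sidford. Streaming
PCA: matching matrix Bernstein and near-optimal finite sample guarantees for Oja's
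algorithm. In \emph{COLT}, 2016.

\bibitem{levin} B.~Ya.~Levin. \emph{Lectures on Entire Functions}. American
Mathematical Society, 1996.

\bibitem{nie} J.~Nie, W.~Kot{\l}owski, and M.~Warmuth. Online PCA with optimal
regret. \emph{J. Mach. Learn. Res.}, 17, 2016.

\bibitem{oja} E.~Oja. Simplified neuron model as a principal component analyzer.
\emph{J. Math. Biol.}, 15, 1982.

\bibitem{shamir} O.~Shamir. Convergence of stochastic gradient descent for PCA. In
\emph{ICML}, 2016. arXiv:1509.09002.

\bibitem{sbt} D.~Sutter, M.~Berta, and M.~Tomamichel. Multivariate trace
inequalities. \emph{Comm. Math. Phys.}, 352, 2017.

\bibitem{tropp} J.~Tropp. User-friendly tail bounds for sums of random matrices.
\emph{Found. Comput. Math.}, 12, 2012.

\bibitem{zheng} Z.~Zheng. Linear regret for Oja's algorithm under oblivious rank-one
rewards. arXiv:2612.14446, 2026.

\end{thebibliography}

\end{document}
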